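\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{UPSproblem}{The UAV Persistent Service problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Cube-Root Law for the Fleet Size\\ in Heterogeneous and Persistent Aerial Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping $N$ aerial locations permanently covered takes more than $N$ UAVs, because each UAV must regularly fly to a station and recharge. We consider identical UAVs, one station with a fixed recharging time, and flights that serve one location each. For this model, Arribas, Cholvi and Mancuso gave a lower bound $M_{LB}=N+B$ on the fleet size and proved that it is attained when all locations are equally far from the station. For unequal distances, they showed by simulation that it can be approached. In this paper, we determine the worst-case error of that bound, up to constant factors. For arbitrary distances, we give a randomized polynomial-time algorithm that uses $M_{LB}+O(B^{1/3})$ UAVs, so its approximation factor tends to one as $B$ grows. We also prove that there are scenarios in which every schedule needs $M_{LB}+\Omega(B^{1/3})$ UAVs. More precisely, with at most $k$ distinct distances, the worst-case excess over $M_{LB}$ is of order $\min\{k,\,B^{1/3},\,\sqrt{k\log(2+Bk^{-3/2})}\}$, to within one UAV.
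\end{abstract}

\begin{IEEEkeywords}
UAV, recharge schedule, fleet size, approximation algorithm, discrepancy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{erial} relays and observation posts are often needed for much longer than a battery lasts. An operator of unmanned aerial vehicles (UAVs) must then own backup UAVs, which take over while the others travel and recharge. Their number is a major part of the cost of the service, and it depends on how well the replacements at different locations are staggered.

Arribas, Cholvi and Mancuso~\cite{ACM} formalized this question as the \emph{UAV Persistent Service} (\emph{UPS}) problem. Suppose that a UAV can fly for $f$ time units, recharges in $c$ time units, and needs $g_i$ time units to reach location $i$. They proved that covering $N$ locations takes at least
\begin{equation}
M_{LB}=N+\left\lceil\sum_{i=1}^N\frac{c+2g_i}{f-2g_i}\right\rceil
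\label{eq:LB}
\end{equation}
UAVs, and that their \textsc{HoRR} algorithm uses exactly this number when all the $g_i$ are equal. For unequal $g_i$ they proposed the \textsc{PHeRR} heuristic, whose average fleet stayed within a factor $1.1$ of $M_{LB}$ in their simulations. This leaves two questions: how far the optimum can be from $M_{LB}$, and how close to $M_{LB}$ an efficient algorithm can be guaranteed to come.

In this article, we answer both questions up to constant factors, in the same model. Let $B=M_{LB}-N$, let $k$ be the number of distinct values among the $g_i$, and put
\begin{equation}
\Psi(k,B)=\min\Big\{k,\ B^{1/3},\ \sqrt{k\log(2+Bk^{-3/2})}\Big\}.
\label{eq:Psi}
\end{equation}
First, we design an algorithm, \textsc{FBaRR}, that covers every scenario with at most
\[
M_{LB}+\min\{k-1,\ C\,\Psi(k,B)\}
\]
UAVs, where $C$ is an absolute constant (Theorem~\ref{th:upper}). The case $k=1$ is the optimality theorem of~\cite{ACM}. In general, the excess is $O(B^{1/3})$, and this bound is reached in expected polynomial time. Hence, the approximation factor is $1+O(B^{-2/3})$, even if only backup UAVs are counted (Corollary~\ref{cor:approx}). To our knowledge, the earlier guarantees for this problem are constant factors of $1.5$ or more.

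Second, we prove that no schedule does better in the worst case. For all $k$ and $B$, some scenario within these parameters needs $M_{LB}+\eta\Psi(k,B)-1$ UAVs, where $\eta>0$ is an absolute constant (Theorem~\ref{th:lower}). Thus, the relative error of~\eqref{eq:LB} tends to zero, but its additive error can grow polynomially, and the exponent is exactly $1/3$. In the scenarios that show this, a UAV spends only a small part of its duty cycle at its location, as happens with remote locations or slow recharging.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:scenario} fixes the model. Section~\ref{s:algorithm} presents the algorithm and its analysis. Section~\ref{s:cost} proves the matching lower bound, and Section~\ref{s:conclusions} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Related Work}
\label{s:related}

Shakhatreh \emph{et al.}~\cite{Shakhatreh} gave a heuristic for minimizing the number of UAVs that provide continuous coverage. Hartuv, Agmon and Kraus~\cite{Hartuv18} treated the number of spare drones through a variant of bin packing, with an offline approximation factor of $1.5$, and later considered several stations~\cite{Hartuv20}. The closest work to ours is~\cite{ACM}, from which we take the model, the bound~\eqref{eq:LB} and the rotation of equidistant locations. Both bin packing and \textsc{PHeRR} divide the locations into groups, each with its own backup UAVs. We instead let different rotations share their backups.

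The \emph{UPS} problem is also a form of windows scheduling with jobs of unequal lengths. For that problem, Bar-Noy \emph{et al.}~\cite{BarNoy} gave an $8$-approximation, and observed that the optimum can be arbitrarily larger than the total load. Kumar \emph{et al.}~\cite{Kumar} stagger the recharges of robots by integer programming, and shorten the flights to obtain a small common period, as we also do. Jobs of unit length lead to pinwheel scheduling. There, density $1-O(m^{-1/2})$ suffices when all periods are at least $m$~\cite{Gasieniec}, and Fetik~\cite{Fetik} recently improved this to $1-O(m^{-1}\log^3m)$ by adjusting the phases of periodic visits. These results apply to \emph{UPS} if take-offs are restricted to equally spaced slots. That is effective when all the ratios $(f+c)/(f-2g_i)$ are small, but the loss grows with the largest ratio. Our upper bound places no restriction on these ratios.

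We use several known techniques. The folding of tasks comes from pinwheel scheduling~\cite{Gasieniec,Kawamura}, and our chaining of tasks is a periodic form of McNaughton's wrap-around rule~\cite{McNaughton}. We fix offsets one binary digit at a time, as in~\cite{LSV}, by partial coloring~\cite{Spencer,LM} with a dyadic decomposition like that of~\cite{MS}. The lower bound is a Fourier argument in the tradition of Roth~\cite{Roth}. It adds up blocks of frequencies with a Riesz product, as in the inequality of Kashin and Temlyakov~\cite{KT}. Lemma~\ref{l:rigid} is related to the theorems of Bourgain and Talagrand that compare $L_1$ and $L_2$ norms on subsets of characters (see~\cite{GMPT}). In our setting the moduli of the coefficients are fixed, their phases may drift, and no logarithmic factor is lost.

\section{Reference Scenario}
\label{s:scenario}

We follow the model of~\cite{ACM}. Each location in a set $\mathcal N$ of size $N$ must be occupied by a UAV at all times $t\ge0$. The first flights may take off before time $0$.

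\paragraph{The RS} There is one recharging station (\emph{RS}), which can attend to any number of UAVs at once.

\paragraph{UAVs} All UAVs can fly for at most $f$ time units. After each landing, a UAV needs $c\ge0$ time units before it can take off again.

\paragraph{Locations and displacements} Location $i$ is $g_i$ time units away from the \emph{RS}, with $0<2g_i<f$. In each flight, a UAV goes to one location, stays there for some time, and returns.

\begin{UPSproblem}
Find the least number $M^*$ of UAVs that can keep all locations covered, together with a schedule for their flights.
\end{UPSproblem}

We choose the time unit so that $f+c=1$, and define
\[
p_i=f-2g_i,\quad \ell_i=1-p_i,\quad q_i=1/p_i,\quad s_i=q_i\ell_i .
\]
Here $p_i$ is the longest possible stay at location $i$, and $\ell_i=c+2g_i$ is the time lost per flight. We call $q_i$ the \emph{rate} and $s_i=q_i-1$ the \emph{load} of the location. With $S=\sum_is_i$, we have $M_{LB}=N+\lceil S\rceil$. Every list of rates larger than $1$ comes from a scenario, with any $c<\min_i\ell_i$. For positive integers $k$ and $B$, a \emph{$(k,B)$-scenario} is one with at most $k$ distinct rates and $S\le B$.

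For $\Theta\subset\R$, let $X(\Theta,\ell;t)=|\Theta\cap(t-\ell,t]|$.

\begin{definition}
A \emph{plan} gives each location $i$ a locally finite set $\Theta_i\subset\R$ of take-off times, unbounded in both directions, with gaps at most $p_i$. Its \emph{peak} is $\sup_t\sum_iX_i(t)$, where $X_i(t)=X(\Theta_i,\ell_i;t)$.
\end{definition}

The next lemma allows us to work with plans only.

\begin{lemma}
\label{l:plan}
A plan with peak $b$ yields a schedule with $N+b$ UAVs. Conversely, if all rates are rational, there is a periodic plan with peak at most $M^*-N$.
\end{lemma}
\begin{proof}
For consecutive $\tau<\tau'$ in $\Theta_i$, let a flight take off at $\tau$ and serve $i$ during $[\tau+g_i,\tau'+g_i]$. It lasts at most $f$, and its UAV is busy during $[\tau,\tau'+\ell_i)$. Exactly $1+X_i(t)$ of these busy intervals contain a given $t$. Discard the flights whose service ends before time $0$, and assign the others to UAVs in order of take-off. With $N+b$ UAVs, one is always free.

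Conversely, take an optimal schedule. Since every $\ell_i$ is positive, it has finitely many flights in any bounded interval. So, for each $i$, we can select flights with take-off times $\tau_1<\tau_2<\cdots\to\infty$, each of which is still at $i$ when the next one arrives. Then $\tau_{j+1}-\tau_j\le p_i$, and the $j$-th flight keeps its UAV busy throughout $[\tau_j,\tau_{j+1}+\ell_i)$. Hence, $\sum_iX_i(t)\le M^*-N$ for all large $t$.

Choose $\delta>0$ with all $p_i,\ell_i\in\delta\Z$, and round the take-off times down to $\delta\Z$. The gaps remain at most $p_i$. For $t\in\delta\Z$, the new value of $X_i$ on $[t,t+\delta)$ is at most its old value just before $t+\delta$, so the bound on the sum also remains. Both conditions concern only windows of length $1$, and such a window on the grid has finitely many possible contents. Take two disjoint late windows with equal contents, and repeat periodically the part between their starting points.
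\end{proof}

Throughout, logarithms without a base are natural, $\{x\}$ is the fractional part of $x$, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. All implied constants are absolute. Running times refer to rational inputs and count arithmetic operations, as in~\cite{LM}.

\section{Heterogeneous Scenarios: the \textsc{FBaRR} Algorithm}
\label{s:algorithm}

The algorithm has two phases. The first one merges the locations into a small number of periodic tasks with a short common period. The second one chooses the offsets of these tasks so that their fluctuations nearly cancel. We describe the second phase first.

\subsection{The \textsc{BaRR} routine}

A \emph{task} is a pair $(q,\ell)$ of a rate and a length, and its load is $q\ell$. To schedule it is to choose an arithmetic progression $\Theta=\tau+q^{-1}\Z$. Whatever the offset $\tau$, the count $X(\Theta,\ell;t)$ is always $\lfloor q\ell\rfloor$ or $\lceil q\ell\rceil$. With $n$ tasks and poor offsets, the total count may exceed the total load by almost $n$.

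The \emph{Balanced Rotating Recharge} (\textsc{BaRR}) routine, shown in Algorithm~\ref{a:barr}, starts from progressions that are much too dense. It then repeatedly discards every second point of each one. The halves to be kept are selected with the following lemma, which we prove in Appendix~\ref{app:signs}.

\begin{lemma}
\label{l:signs}
Consider at most $n$ right-continuous step functions $h_j:\R\to\{-1,0,1\}$ with a common period, and with at most $L$ jumps per period in total. There are signs $\sigma_j=\pm1$ such that
\[
\sup_t\Big|\sum_j\sigma_jh_j(t)\Big|=O\Big(\sqrt{n\log(2+L/n^2)}\Big).
\]
They can be found in expected time polynomial in $n$ and $L$.
\end{lemma}

\begin{algorithm}[t]
\caption{\emph{Balanced Rotating Recharge} (\textsc{BaRR})}
\label{a:barr}
\begin{algorithmic}[1]
\REQUIRE At most $n$ tasks $(q_j,\ell_j)$, and $H>0$ with all $Hq_j\in\Z$.
\STATE Set $R=\lceil\log_2n\rceil$ and $\Theta_j=(2^Rq_j)^{-1}\Z$.
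\FOR{$r=R-1$ down to $0$}
\STATE Deal the points of each $\Theta_j$ alternately into $\Theta_j^+$ and $\Theta_j^-$.
\STATE Set $h_j(t)=X(\Theta_j^+,\ell_j;t)-X(\Theta_j^-,\ell_j;t)$.
\STATE Obtain signs $\sigma_j$ from Lemma~\ref{l:signs}, and set $\Theta_j\leftarrow\Theta_j^{\sigma_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:barr}
Assume that $\sum_jHq_j\le J$. In expected time polynomial in $n$ and $J$, \textsc{BaRR} schedules the tasks so that, for all $t$,
\[
\sum_jX(\Theta_j,\ell_j;t)\le\sum_jq_j\ell_j+O\Big(\sqrt{n\log(2+J/n^2)}\Big).
\]
\end{theorem}
\begin{proof}
Let $Y_r(t)=2^{-r}\sum_jX(\Theta_j,\ell_j;t)$, evaluated at the stage when the $\Theta_j$ have steps $(2^rq_j)^{-1}$. Initially, $Y_R(t)$ is within $n2^{-R}\le1$ of $\sum_jq_j\ell_j$.

Consider iteration $r$. The sets $\Theta_j^+$ and $\Theta_j^-$ alternate and have period $H$. So $h_j$ takes values in $\{-1,0,1\}$, has period $H$, and has at most $2^{r+2}Hq_j$ jumps per period. Moreover, $Y_r-Y_{r+1}=2^{-r-1}\sum_j\sigma_jh_j$. By Lemma~\ref{l:signs}, $|Y_0(t)-Y_R(t)|$ is at most a constant times
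\[
\sum_{r\ge0}2^{-r-1}\sqrt{n\log(2+2^{r+2}J/n^2)} .
\]
This sum is $O(\sqrt{n\log(2+J/n^2)})$.
\end{proof}

\subsection{The \textsc{FBaRR} algorithm}

We can enforce a period $H$ by rounding all rates up to multiples of $1/H$. However, a small $H$ adds much load if there are many tasks, while a large $H$ increases $J$. Therefore, we also merge tasks, by means of two operations.

\emph{Chaining.} Tasks $(q,\ell)$ and $(q,\ell')$ can be replaced by $(q,\ell+\ell')$. If the new task gets the progression $\Theta$, the old ones get $\Theta$ and $\Theta+\ell$. The total count is preserved, because
\[
X(\Theta,\ell+\ell';t)=X(\Theta,\ell;t)+X(\Theta+\ell,\ell';t).
\]

\emph{Rotating.} Any $a$ tasks of the same length $\ell$ and with rates at most $q$ can be replaced by $(aq,\ell)$. The points of the new task are dealt out cyclically. Each old task gets gaps of $1/q$, and again the total count is preserved.

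Rotating $a$ locations that have the same load $s$ gives a peak of at most $\lceil as\rceil$. This is the \textsc{HoRR} schedule of~\cite{ACM}. Running it separately for each of $k$ distinct rates involves $k$ roundings, and hence uses at most
\begin{equation}
M_{LB}+k-1
\label{eq:separate}
\end{equation}
UAVs. The \emph{Folded and Balanced Rotating Recharge} (\textsc{FBaRR}) algorithm, shown in Algorithm~\ref{a:fbarr}, keeps this schedule as a fallback. Otherwise, it chains the near locations and rotates the far ones. To make rotation possible, it gives all far locations length $1$, which amounts to counting also the UAV that is on duty.

\begin{algorithm}[t]
\caption{\emph{Folded and Balanced Rotating Recharge} (\textsc{FBaRR})}
\label{a:fbarr}
\begin{algorithmic}[1]
\REQUIRE A $(k,B)$-scenario.
\STATE Set $D=\lceil\min\{\sqrt k,B^{1/3}\}\rceil$ and $H=\lceil B/D\rceil$.
\STATE Give each \emph{near} location ($q_i\le2$) the task $(q_i,\ell_i)$, and each \emph{far} location ($q_i>2$) the task $(q_i,1)$.
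\STATE Round the near rates up to multiples of $1/H$, and chain the near tasks that have equal rates.\label{st:near}
\STATE Merge the far tasks that have equal rates, by rotating.\label{st:equal}
\WHILE{at least two far tasks have rates below $D$}
\STATE \emph{Fold} the two with the smallest rates $q\le q'$ into the task $(2q',1)$, by rotating.
\ENDWHILE
\STATE Round the far rates up to multiples of $1/D$.\label{st:round}
\STATE Apply \textsc{BaRR} to the near tasks with period $H$, and to the far tasks with period $D$.
\STATE Undo the mergers to obtain a plan, and compute its peak over one period $DH$.\label{st:plan}
\STATE Return this plan or the separate \textsc{HoRR} schedules, whichever uses fewer UAVs.
\end{algorithmic}
\end{algorithm}

\subsection{Fleet size of the \textsc{FBaRR} algorithm}

\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ such that, in every $(k,B)$-scenario, \textsc{FBaRR} keeps all locations covered with
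\[
M\le M_{LB}+\min\{k-1,\ C\,\Psi(k,B)\}
\]
UAVs. Its expected running time is polynomial in the input length and $B$.
\end{theorem}
\begin{proof}
Rates are only ever rounded up, so Step~\ref{st:plan} gives location $i$ a progression with step at most $p_i$. Hence, it produces a plan. We bound its peak, using that $k\le D^2$ or $B\le D^3$.

\emph{Near locations.} Since $\sum_i\ell_i\le S\le B$, Step~\ref{st:near} adds at most $B/H\le D$ to the load. The rounded rates are multiples of $1/H$ in $(1,2]$, so at most $\min\{k,H\}\le D^2$ tasks remain. They satisfy
\[
\sum_jHq_j\le2HD^2\le2BD+2D^2 .
\]

\emph{Far locations.} Here $q_i\le2s_i$, so the rates add up to at most $2B$. Step~\ref{st:equal} preserves this sum and leaves at most $k$ tasks. A fold adds $q'-q$ to the sum, and afterwards all rates are at least $q'$. Thus, the intervals $[q,q')$ of different folds are disjoint subsets of $[0,D]$, and all the folds together add at most $D$.

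After the loop, at most one rate is below $D$. So there are at most $\min\{k,2B/D+2\}\le4D^2$ tasks, and Step~\ref{st:round} adds at most $4D$ to the sum of their rates. Consequently,
\[
\sum_jDq_j\le2BD+5D^2 .
\]

\emph{The peak.} Theorem~\ref{th:barr} applies to both families with $n=4D^2$ and $J=2BD+5D^2$. As $J/n^2\le1+B/D^3$, its error term is
\[
\mathcal E=O\Big(D\sqrt{\log(2+B/D^3)}\Big).
\]
For a far location, the interval $(t-1,t-\ell_i]$ has length $p_i$ and so meets $\Theta_i$. Hence, $X_i(t)\le X(\Theta_i,1;t)-1$. Since undoing the mergers preserves the total counts,
\begin{align*}
\sum_iX_i(t)&\le\sum_{i\text{ near}}s_i+D+\sum_{i\text{ far}}(q_i-1)+5D+2\mathcal E\\
&=S+6D+2\mathcal E .
\end{align*}
If $B\le k^{3/2}$, then $6D+2\mathcal E=O(B^{1/3})$, which is also $O(\sqrt k)$. If $B>k^{3/2}$, then $6D+2\mathcal E=O(\sqrt{k\log(2+Bk^{-3/2})})$. This is also $O(B^{1/3})$, because $\sqrt{\log(2+x)}=O(x^{1/3})$ for $x\ge1$. In both cases, the excess is at most a constant times each of the last two terms in~\eqref{eq:Psi}. Lemma~\ref{l:plan} and the fallback~\eqref{eq:separate} now give the bound on $M$. Finally, $D$, $H$, $n$ and $J$ are polynomial in $B$, which gives the running time.
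\end{proof}

\begin{corollary}
\label{cor:approx}
For any scenario, let $B=M_{LB}-N$. In expected time polynomial in the input length, one can find a schedule with $M\le M_{LB}+O(B^{1/3})$ UAVs. In particular,
\[
M-N\le\big(1+O(B^{-2/3})\big)(M^*-N).
\]
\end{corollary}
\begin{proof}
If $B\le N^3$, run \textsc{FBaRR} with $k=N$. Otherwise, use~\eqref{eq:separate}, whose excess is less than $N<B^{1/3}$. The last claim follows from $M^*-N\ge B$.
\end{proof}

\section{Heterogeneous Scenarios: Tightness of $M_{LB}$}
\label{s:cost}

In this section, we show that the excess in Theorem~\ref{th:upper} is unavoidable. We begin with a simple family for which the term $k-1$ is exact, and then give the general construction.

\subsection{Scenarios in which sharing does not help}

\begin{theorem}
\label{th:nested}
For $N\ge2$, the scenario with rates $q_i=(4N)^i+1/N$, $1\le i\le N$, has $M^*=M_{LB}+N-1$.
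\end{theorem}
\begin{proof}
We have $\ell_i=(\lfloor s_i\rfloor+1/N)p_i$ and $S=\sum_i\lfloor s_i\rfloor+1$. Consider any plan. If $\tau\in\Theta_i$ and $t\in[\tau,\tau+p_i/N)$, then $(t-\ell_i,t]$ contains $\tau$ and its $\lfloor s_i\rfloor$ predecessors.

Choose $\tau_1\in\Theta_1$, and then $\tau_{i+1}\in\Theta_{i+1}\cap(\tau_i,\tau_i+p_{i+1}]$. Since $2p_{i+1}\le p_i/N$, the intervals $[\tau_i,\tau_i+p_i/N)$ are nested. Thus, $\sum_iX_i(\tau_N)\ge\sum_i\lfloor s_i\rfloor+N$. Lemma~\ref{l:plan} gives $M^*\ge M_{LB}+N-1$, and~\eqref{eq:separate} gives equality.
\end{proof}

These rates grow exponentially, so the excess is at most logarithmic in $S$. To obtain a power of $S$, we need many rates that are close together.

\subsection{Scenarios with many close rates}

\begin{theorem}
\label{th:blocks}
There are absolute constants $\alpha\ge8$ and $\eta_2>0$ with the following property. For all integers $K\ge1$ and $H\ge2$, there is a scenario with rational rates such that
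\[
N\le KH^2,\qquad S\le\alpha^KH^3,\qquad M^*\ge N+S+\eta_2KH .
\]
\end{theorem}

The idea is that $X_i(t)$ oscillates at a frequency close to $q_i$. A schedule can advance the phase of this oscillation by replacing a UAV early, but doing so adds load. We will choose the rates so that the oscillations cannot cancel unless the phases are advanced substantially. This is possible by the next lemma, which we prove in Appendix~\ref{app:rigid}.

\begin{lemma}
\label{l:rigid}
There is an absolute constant $\eta_1>0$ with the following property. Let $a_1,\dots,a_n$ be complex numbers of modulus at most $1$, at least $n/3$ of which have modulus at least $1/10$. Then there is a set $\mathcal M\subseteq\{1,\dots,n\}$ such that
\begin{multline}
\int_0^1\Big|\sum_{m\in\mathcal M}a_me\big(mx+\varphi_m(x)\big)\Big|\,dx\\
+\frac{2\pi}{\sqrt n}\sum_{m\in\mathcal M}\big(\varphi_m(1)-\varphi_m(0)\big)\ge\eta_1\sqrt n
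\label{eq:rigid}
\end{multline}
for all nondecreasing Lipschitz functions $\varphi_m:[0,1]\to\R$.
\end{lemma}

We now construct the scenario. Let $\kappa_0$ be the probability density proportional to $(\sin(\pi u/4)/u)^4$. It is even, its Fourier transform vanishes outside $(-1/2,1/2)$, and $\mu=\int|u|\kappa_0(u)\,du$ is finite. Set
\begin{gather*}
\Lambda_0=\lceil13(\mu+1)\rceil,\qquad\Lambda=\Lambda_02^KH,\\
U=4K\cdot4^K,\qquad z_b=U+4^b\quad(1\le b\le K),
\end{gather*}
and $\kappa(u)=\Lambda\kappa_0(\Lambda u)$. The transform $\hat\kappa(\xi)=\int\kappa(u)e(\xi u)\,du$ vanishes for $|\xi|\ge\Lambda/2$. For $|\xi|\le H$, it is at least $1-2\pi\mu H/\Lambda\ge1/2$.

Let $n=H^2$. For $1\le m\le n$, put $\theta_m=\{m/H\}$ and
\begin{align*}
w_m(x)&=\lfloor x\rfloor-\lfloor x-\theta_m\rfloor-\theta_m,\\
a_m&=\hat\kappa(m/H)\int_0^1w_m(x)e(-x)\,dx .
\end{align*}
The function $w_m$ is the indicator of $\{x\}<\theta_m$ minus its mean, so $|a_m|=\hat\kappa(m/H)\sin(\pi\theta_m)/\pi\le1$. At least $H\lfloor H/2\rfloor\ge n/3$ indices have $\theta_m\in[1/4,3/4]$, and for them $|a_m|\ge1/10$. Let $\mathcal M$ be the set given by Lemma~\ref{l:rigid}.

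The scenario has $K$ blocks. Block $b$ has one location $i=(b,m)$ for each $m\in\mathcal M$, with rate
\begin{equation}
q_i=\Lambda z_b+m/H .
\label{eq:rates}
\end{equation}
Then $\{s_i\}=\theta_m$, and we write $w_i=w_m$. The next lemma provides a nonnegative filter that keeps only the first harmonic of each location, and rotates each block by an angle of our choice.

\begin{lemma}
\label{l:filter}
For $\beta\in\R^K$, let
\[
\kappa_\beta(u)=\kappa(u)\prod_{r=1}^K\big(1+\cos2\pi(\Lambda z_ru+\beta_r)\big).
\]
Then $\kappa_\beta$ is a probability density, $\kappa_\beta\le2^K\kappa$, and
\[
\int\kappa_\beta(u)\,w_i(x+q_iu)\,du=\operatorname{Re}\big(a_me(x-\beta_b)\big)
\]
for every location $i=(b,m)$ and every $x\in\R$.
\end{lemma}
\begin{proof}
Let $j\in\Z$ and $\omega\in\{-1,0,1\}^K$ satisfy
\[
\Big|jq_i+\Lambda\sum_r\omega_rz_r\Big|<\Lambda/2 .
\]
We claim that $\omega_b=-j$ and $\omega_r=0$ for $r\ne b$.

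Since all $z_r$ lie in $[U,2U]$, we have $|j|\le2K$. Then $|jm/H|\le2KH\le\Lambda/2$, so the integer $jz_b+\sum_r\omega_rz_r$ is zero. As $|j4^b+\sum_r\omega_r4^r|\le3K4^K<U$, it follows that
\[
j=-\sum_r\omega_r\qquad\text{and}\qquad j4^b=-\sum_r\omega_r4^r .
\]
If $\omega=0$, we are done. Otherwise, divisibility by $4^b$ shows that $\omega_r=0$ for $r<b$. Let $b+d$ be the last index at which $\omega$ is nonzero. The first equation gives $|j|\le d+1$, and the second gives $|j|\ge4^d-(4^d-1)/3$. This forces $d=0$ and proves the claim.

The product in $\kappa_\beta$ lies between $0$ and $2^K$, and equals
\[
\sum_\omega2^{-\sum_r|\omega_r|}\,e\Big(\sum_r\omega_r(\Lambda z_ru+\beta_r)\Big).
\]
By the claim and the support of $\hat\kappa$, the integral $\int\kappa_\beta(u)e(jq_iu)\,du$ equals $1$ for $j=0$, equals $\frac12\hat\kappa(m/H)e(-j\beta_b)$ for $j=\pm1$, and vanishes otherwise. The Fourier series of the step function $w_i$ has no constant term and converges boundedly almost everywhere. Integrating it term by term gives the result.
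\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blocks}]
The scenario~\eqref{eq:rates} has $N\le KH^2$ and
\[
S\le KH^2\cdot3\Lambda U=12\Lambda_0K^28^KH^3\le\alpha^KH^3,
\]
with $\alpha=384\Lambda_0$. Let $\Delta=M^*-N-S$. By Lemma~\ref{l:plan}, there is a periodic plan with peak at most $S+\Delta$. We write $\avg{\cdot}$ for the average over $t$ in one period, and proceed in four steps.

\emph{1) Phases.} Let $A_i:\R\to\R$ take consecutive increasing integer values at the consecutive points of $\Theta_i$, and be linear in between. Then $A_i'\ge q_i$, and $A_i$ increases by an integer over each period. Let $\epsilon_i=\avg{A_i'}-q_i\ge0$. We have $\avg{X_i}=\ell_i(q_i+\epsilon_i)=s_i+\ell_i\epsilon_i$ and $\ell_i\ge1/2$. Therefore,
\begin{equation}
\sum_i\epsilon_i\le2\Delta .
\label{eq:budget}
\end{equation}
Also, $A_i(t-\ell_i)\le A_i(t)-s_i$, so
\[
X_i(t)=\lfloor A_i(t)\rfloor-\lfloor A_i(t-\ell_i)\rfloor\ge s_i+w_i(A_i(t)).
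\]
Summing over the locations gives
\begin{equation}
\sum_iw_i(A_i(t))\le\Delta\qquad\text{for all }t .
\label{eq:peak}
\end{equation}

\emph{2) The phases are almost linear.} We claim that, for every fixed $u\in\R$,
\begin{multline}
\avg{\big|w_i(A_i(t+u))-w_i(A_i(t)+q_iu)\big|}\\
\le2\epsilon_i\big(|u|+1/q_i\big).
\label{eq:linear}
\end{multline}
Let $\psi(x)=\{x\}-1/2$. For any constant $a$, substitution gives $\avg{\psi(A_i+a)A_i'}=0$. Since $|\psi|\le1/2$ and $A_i'-q_i\ge0$, we obtain
\[
\big|\avg{\psi(A_i+a)}\big|=\frac{\big|\avg{\psi(A_i+a)(A_i'-q_i)}\big|}{q_i}\le\frac{\epsilon_i}{2q_i}.
\]
Put $y=A_i(t+u)+a$ and $x=A_i(t)+q_iu+a$. Then $y\ge x$ for all $t$ if $u\ge0$, and $y\le x$ for all $t$ if $u\le0$. Hence,
\begin{align*}
\avg{\big|\lfloor y\rfloor-\lfloor x\rfloor\big|}
&=\big|\avg{y-x}-\avg{\psi(y)}+\avg{\psi(x)}\big|\\
&\le\epsilon_i|u|+\epsilon_i/q_i .
\end{align*}
Using this with $a=0$ and with $a=-\{s_i\}$ proves~\eqref{eq:linear}.

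\emph{3) A low peak forces cancellation in the blocks.} Define
\[
Z_b(t)=\sum_{m\in\mathcal M}a_me\big(A_{(b,m)}(t)\big).
\]
Given $t$, choose $\beta$ so that $Z_b(t)e(-\beta_b)=|Z_b(t)|$ for all $b$. By Lemma~\ref{l:filter},
\[
\sum_b|Z_b(t)|=\int\kappa_\beta(u)\sum_iw_i(A_i(t)+q_iu)\,du .
\]
By~\eqref{eq:peak} at time $t+u$, the right-hand side is at most
\[
\Delta+2^K\!\int\!\kappa(u)\sum_i\big|w_i(A_i(t\!+\!u))-w_i(A_i(t)\!+\!q_iu)\big|\,du .
\]
This expression does not depend on $\beta$. We average it over $t$, using~\eqref{eq:linear}, \eqref{eq:budget} and $q_i\ge\Lambda$:
\begin{equation}
\sum_b\avg{|Z_b|}\le\Delta+2^K\cdot4\Delta\cdot\frac{\mu+1}{\Lambda}\le2\Delta .
\label{eq:small}
\end{equation}

\emph{4) Cancellation is costly.} Fix $b$ and $t$. For $i=(b,m)$, the function $\varphi_m(x)=A_i(t+Hx)-q_iHx$ is nondecreasing and Lipschitz. By~\eqref{eq:rates},
\[
|Z_b(t+Hx)|=\Big|\sum_{m\in\mathcal M}a_me\big(mx+\varphi_m(x)\big)\Big| .
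\]
Moreover, $\avg{\varphi_m(1)-\varphi_m(0)}=\epsilon_iH$. Since $\sqrt n=H$, averaging~\eqref{eq:rigid} over $t$ yields
\[
\avg{|Z_b|}+2\pi\sum_{m\in\mathcal M}\epsilon_{(b,m)}\ge\eta_1H .
\]
Finally, we sum over $b$ and apply~\eqref{eq:small} and~\eqref{eq:budget}. This gives $(2+4\pi)\Delta\ge\eta_1KH$, as required.
\end{proof}

\subsection{Worst-case optimality of the \textsc{FBaRR} bound}

A single block already gives an excess of order $S^{1/3}$. By varying the number of blocks, we match Theorem~\ref{th:upper} for all values of the parameters.

\begin{theorem}
\label{th:lower}
There is an absolute constant $\eta>0$ such that, for all positive integers $k$ and $B$, some $(k,B)$-scenario with at most $k$ locations has
\[
M^*\ge M_{LB}+\eta\,\Psi(k,B)-1 .
\]
\end{theorem}
\begin{proof}
If $\Psi(k,B)<2\alpha^{1/3}$, a single location of rate $2$ suffices, provided that $\eta\le\alpha^{-1/3}/2$. So assume $\Psi(k,B)\ge2\alpha^{1/3}$, which implies $k\ge4$ and $B\ge8\alpha$. We apply Theorem~\ref{th:blocks}. Since $M_{LB}<N+S+1$, it is enough to find $K\ge1$ and $H\ge2$ with $KH^2\le k$, $\alpha^KH^3\le B$ and $KH=\Omega(\Psi(k,B))$.

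If $B\le\alpha k^{3/2}$, take $K=1$ and $H=\lfloor(B/\alpha)^{1/3}\rfloor$. The constraints hold, and $KH=\Omega(B^{1/3})$. Otherwise, take
\[
K=\min\big\{\lfloor\log_\alpha(Bk^{-3/2})\rfloor,\lfloor k/4\rfloor\big\},\quad H=\big\lfloor\sqrt{k/K}\big\rfloor .
\]
The constraints hold again, and $KH\ge\frac12\sqrt{kK}$. This is at least a constant times $\min\{k,\sqrt{k\log(2+Bk^{-3/2})}\}$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the following.

\begin{corollary}
The maximum of $M^*-M_{LB}+1$ over all $(k,B)$-scenarios is $\Theta(\Psi(k,B))$. Over all scenarios with $M_{LB}-N\le B$, it is $\Theta(B^{1/3})$.
\end{corollary}

\section{Conclusions}
\label{s:conclusions}

For identical UAVs that operate from one station and serve one location per flight, we have determined the order of the worst-case gap between the optimal fleet and the lower bound of~\cite{ACM}. If that bound asks for $B$ backup UAVs, then $O(B^{1/3})$ more always suffice, a schedule can be found in expected polynomial time, and some scenarios need that many.

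These results are asymptotic. We have not optimized the constants, and we do not claim that \textsc{FBaRR} outperforms \textsc{PHeRR} on the small fleets simulated in~\cite{ACM}. Our lower bound uses large rates, so it does not determine the gap when the rates are bounded. It also leaves open whether an efficient algorithm can come closer to $M^*$ by comparing itself with a stronger bound than $M_{LB}$.

\appendices

\section{Signs for Step Functions}
\label{app:signs}

We use the following result of Lovett and Meka~\cite[Theorem~4]{LM}. Let $v_1,\dots,v_m\in\R^d$ and $x_0\in[-1,1]^d$, let $0<\delta<0.1$, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le d/16$. A randomized algorithm, running in time polynomial in $m$, $d$ and $1/\delta$, finds with probability at least $0.1$ a point $x\in[-1,1]^d$ such that $|(x-x_0)\cdot v_j|\le\lambda_j\|v_j\|_2$ for all $j$, and at least $d/2$ coordinates of $x$ have modulus at least $1-\delta$. These properties can be checked, so we repeat the algorithm until it succeeds.

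\begin{proof}[Proof of Lemma~\ref{l:signs}]
Adding zero functions, we may assume that there are exactly $n$ functions. Go through the jumps in one period, taking simultaneous jumps one at a time. This gives vectors $u_0,\dots,u_L\in\{-1,0,1\}^n$ that include every value of $(h_j(t))_j$, and in which consecutive vectors differ in at most one coordinate.

Let $\delta=1/(20n)$, and start from $x=0\in\R^n$. Call a coordinate \emph{free} if its modulus is less than $1-\delta$. Consider a round with $d\ge1$ free coordinates, and restrict all vectors to them. Let $d\le2^b<2d$ and $\rho=2+L/d^2$. We define test vectors at levels $0,\dots,b$:
\begin{itemize}
\item At level $0$, take $u_a$ for each multiple $a$ of $2^b$ in $[0,L]$.
\item At level $j\ge1$, take $u_a-u_{a-2^{b-j}}$ for each multiple $a$ of $2^{b-j}$ in $[1,L]$.
\end{itemize}
Level $j$ has at most $2^j\rho d$ vectors, each of norm at most $3\sqrt{d2^{-j}}$. By the binary expansion of $a$, every $u_a$ is a sum of at most one vector from each level.

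Give level $j$ the threshold $4\sqrt{\log(32\cdot4^j\rho)}$. The hypothesis of the Lovett--Meka theorem holds, since
\[
\sum_{j\ge0}\frac{2^j\rho d}{32\cdot4^j\rho}=\frac d{16}.
\]
So we can move the free coordinates until at most $d/2$ remain free, while changing each $x\cdot u_a$ by at most
\[
12\sum_{j\ge0}\sqrt{d2^{-j}\log(32\cdot4^j\rho)}=O\big(\sqrt{d\log\rho}\big).
\]
Since $\log\rho\le\log(2+L/n^2)+2\log(n/d)$, this change is
\[
O\Big((d/n)^{1/4}\sqrt{n\log(2+L/n^2)}\Big).
\]
The number $d$ at least halves in each round, so these bounds are dominated by a geometric series. When no coordinate is free, let $\sigma_j$ be the sign of $x_j$. This last step changes each $x\cdot u_a$ by at most $n\delta<1$.
\end{proof}

\section{Frequencies That Resist Cancellation}
\label{app:rigid}

We use three facts about a standard Gaussian vector $\xi$ in a real Euclidean space.
\begin{itemize}
\item \emph{Correlation inequality}~\cite{Royen}. For finitely many closed convex sets $\mathcal C_j$ that are symmetric about the origin, $\Pr[\xi\in\bigcap_j\mathcal C_j]\ge\prod_j\Pr[\xi\in\mathcal C_j]$.
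\item \emph{Concentration}~\cite{BLM}. If $F$ is $L$-Lipschitz and $r\ge0$, then $\Pr[F(\xi)\le\E F(\xi)-r]\le\exp(-r^2/2L^2)$.
\item \emph{Sudakov's inequality}~\cite{BLM}. If the points of a finite set $\mathcal V$ are at mutual distances at least $\delta$, then $\E\max_{v\in\mathcal V}v\cdot\xi=\Omega(\delta\sqrt{\log|\mathcal V|})$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:rigid}]
Let $0<\varepsilon\le1/2$. Suppose that, for every $\mathcal M$, some functions $\varphi_m$ make the left-hand side of~\eqref{eq:rigid} at most $\varepsilon\sqrt n$. We show that $\varepsilon$ is bounded below by a positive absolute constant, which proves the lemma.

For each $\mathcal M$, fix such functions. Define $v^{\mathcal M}\in\mathbb C^n$ by $v^{\mathcal M}_m=a_me(\varphi_m(1))$ for $m\in\mathcal M$, and $v^{\mathcal M}_m=0$ otherwise. Let $W$ be a complex Brownian motion with $\E|W(x)|^2=x$, and put $\gamma_m=\int_0^1e(-mx)\,dW(x)$ for $m\in\Z$. These variables are independent, and $\sqrt2(\gamma_1,\dots,\gamma_n)$ is a standard Gaussian vector in $\mathbb C^n=\R^{2n}$. We estimate from both sides the mean of
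\[
F=\max_{\mathcal M}\ \operatorname{Re}\sum_{m=1}^n\overline{v^{\mathcal M}_m}\,\gamma_m .
\]

\emph{1) Lower bound.} Let $n'\ge n/3$ be the number of indices with $|a_m|\ge1/10$, and consider the subsets of these indices. By Hoeffding's inequality, at most a fraction $\exp(-n'/8)$ of them differ from a given one in fewer than $n'/4$ places. A greedy choice thus gives at least $\exp(n/24)$ subsets that pairwise differ in at least $n/12$ places. Their vectors $v^{\mathcal M}$ are at mutual distances at least $\frac1{10}\sqrt{n/12}$. By Sudakov's inequality,
\begin{equation}
\E F=\Omega(n).
\label{eq:sudakov}
\end{equation}

\emph{2) An event that is not too unlikely.} For $1\le m\le n$ and $0\le a\le1$, let
\[
\Gamma(x)=\sum_{r=1}^n\gamma_re(rx),\qquad V_m(a)=\int_0^ae(-mx)\Gamma(x)\,dx .
\]
Expanding the integrand in a Fourier series on $[0,1]$ shows that the conditional expectation of $\int_0^ae(-mx)\,dW(x)$, given $\gamma_1,\dots,\gamma_n$, is $V_m(a)$. The inequalities of Jensen and Doob then give $\E\sup_a|V_m(a)|^2\le4$. Also, $\E|\Gamma(x)|^2=n$.

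Let $\lambda=2/\sqrt\varepsilon$, and consider the $8n$ events
\begin{align*}
\textstyle\sup_a|V_m(a)|&\le\lambda&&(1\le m\le n),\\
|\Gamma(j/7n)|&\le\lambda\sqrt n&&(1\le j\le7n).
\end{align*}
Each has probability at least $1-\varepsilon$, by Chebyshev's inequality. Each is a closed, convex and symmetric condition on $(\gamma_1,\dots,\gamma_n)$. By the correlation inequality, their intersection $\mathcal G$ satisfies
\[
\Pr[\mathcal G]\ge(1-\varepsilon)^{8n}\ge\exp(-16\varepsilon n).
\]
Bernstein's inequality states that $\|\Gamma'\|_\infty\le2\pi n\|\Gamma\|_\infty$. So, on $\mathcal G$, we have $\|\Gamma\|_\infty\le\lambda\sqrt n+\frac\pi7\|\Gamma\|_\infty$, and hence $\|\Gamma\|_\infty\le2\lambda\sqrt n$.

\emph{3) Upper bound.} Fix $\mathcal M$, and write $v=v^{\mathcal M}$. Let $Z(x)$ be the sum inside the integral in~\eqref{eq:rigid}, and let $y_m(x)=a_me(\varphi_m(x))-v_m$ for $m\in\mathcal M$. Then $y_m(1)=0$ and $\int_0^1|y_m'|\le2\pi(\varphi_m(1)-\varphi_m(0))$. Moreover,
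\[
\sum_mv_me(mx)=Z(x)-\sum_{m\in\mathcal M}y_m(x)e(mx).
\]
By Parseval's identity and integration by parts,
\[
\sum_m\overline{v_m}\gamma_m=\int_0^1\overline Z\,\Gamma\,dx+\sum_{m\in\mathcal M}\int_0^1\overline{y_m'}\,V_m\,dx .
\]
On $\mathcal G$, the modulus of this expression is at most $2\lambda\sqrt n$ times the left-hand side of~\eqref{eq:rigid}. This holds for every $\mathcal M$, so $F\le2\lambda\varepsilon n=4\sqrt\varepsilon\,n$ on $\mathcal G$.

Since $\|v^{\mathcal M}\|_2\le\sqrt n$, the variable $F$ is a $\sqrt{n/2}$-Lipschitz function of the standard Gaussian vector. Let $r=\E F-4\sqrt\varepsilon\,n$. If $r>0$, concentration gives
\[
\exp(-16\varepsilon n)\le\Pr[\mathcal G]\le\exp(-r^2/n),
\]
and so $r\le4\sqrt\varepsilon\,n$. In either case, $\E F\le8\sqrt\varepsilon\,n$. Comparing with~\eqref{eq:sudakov}, we conclude that $\varepsilon=\Omega(1)$.
\end{proof}

\end{document}
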